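# Logarithmic Smoothing Saturates: Sharp Limits for Pessimistic Off-Policy Selection and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed policy, the Logarithmic Smoothing (LS) bound of Sakhi et al. is tighter than the bounds for global clipping and Implicit Exploration (IX). We show that this ranking can reverse when the estimators are optimized over an infinite class of stochastic policies. Take two actions, Lipschitz policies on an interval, and an optimal policy whose importance weights are at most 4. Maximizing LS can then lose $\Omega(n^{-1/3})$ for all values of its parameter at once, whereas clipping and IX lose $\tilde O(n^{-1/2})$.

We determine this gap, up to logarithms, for every two-action class containing the constant policies. A scale-sensitive dimension gives the minimax selection rate when the comparator's weights have a bounded $s$-th moment, $2\le s\le\infty$. A family of estimators running from LS to clipping attains this rate. LS is optimal at $s=2$, but it *saturates*: higher moments never improve its rate. If that rate is $\epsilon$, the minimax selection rate lies between $\epsilon^{3/2}$ and $\epsilon$, and both extremes occur.

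## 1 Introduction

In the offline contextual bandit problem, a learner receives a log of contexts, actions and rewards produced by a behavior policy. It may be asked to evaluate a new policy (OPE), select one from a list (OPS), or learn one from an infinite class (OPL). Importance weighting serves all three tasks, but it is unreliable on actions that the behavior policy seldom plays.

Pessimistic methods regularize the weights and maximize a lower confidence bound on the value [2, 3, 4]. Their guarantees require the log to cover only the policy we compete with. Sakhi, Aouali, Alquier and Chopin [1] optimized a large family of such bounds and obtained the LS estimator. At every policy and every parameter $\lambda$, its bound dominates both their second-moment bound for global clipping and the IX bound of [3]. Ryu et al. [5] later obtained tuning-free, variance-adaptive selection.

Less is known about infinite classes. Jin et al. [6] give nearly matching bounds for deterministic policies. For stochastic policies, existing chaining analyses assume a floor on exploration [7] or control the entropy of the *log*-policies [8]. Section 4.2 of [1] proposes to optimize LS directly, with a penalty $\mathcal C(\Pi)/(\lambda n)$. It leaves the complexity $\mathcal C(\Pi)$ unspecified and turns to a linearized PAC-Bayesian variant.

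We identify this complexity and show how far the direct strategy can be improved. Under a second-moment condition, the improvement is at most logarithmic. Under stronger coverage it can be polynomial, and it is achieved by the two estimators that LS dominates in OPE.

The mechanism is the following. LS lowers a weighted reward $u$ by about $\lambda u^2/2$, so accuracy $\epsilon$ requires $\lambda\lesssim\epsilon$ even when the optimal policy has bounded weights. A competitor that gives probability $\epsilon$ to an action of propensity $\epsilon^2$ is then penalized too little. A rich class contains enough such competitors to fit the noise.

Section 2 gives the setting. Section 3 derives pessimistic bounds that hold uniformly over a class. Section 4 shows that they are optimal for selection and proves that LS saturates. Section 5 computes examples, and Section 6 concludes. Proofs are in the appendices.

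## 2 Setting and background

**Offline contextual bandit.** An *environment* consists of a context distribution $\nu$, a behavior policy $\pi_0$ on $K\ge2$ actions, and reward distributions on $[0,1]$. The log contains $n$ i.i.d. triples $(x_i,a_i,r_i)$ and their propensities. Rewards are the negatives of the costs in [1], and $V(\pi)$ is the expected reward of $\pi$.

We fix a class $\Pi$ that contains, for each action, the constant policy playing it. We assume that suprema over $\Pi$ are measurable and that the maximizers below exist. Ties are broken arbitrarily. With two actions $\{0,1\}$, we identify $\pi$ with $f=\pi(1|\cdot)$. The letters $A,c$ denote positive universal constants that may change between occurrences.

**Coverage.** Let $w_\pi=\pi/\pi_0$. For $s\in[2,\infty]$, set
$$\kappa=\frac1{s-1}\in[0,1],\qquad C_s(\pi)=\|w_\pi\|_{L^{s-1}(\nu\otimes\pi)} .$$
This coefficient is nondecreasing in $s$, and it is infinite if $\pi$ plays unsupported actions. When finite, $C_2(\pi)=\mathbb E_{\pi_0}[w_\pi^2]$, which bounds the quantity $\mathcal S_\lambda(\pi)$ of [1]. At the other end, $C_\infty(\pi)$ is the largest weight.

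Fix $C\ge1$. The worst-case suboptimality of a rule $\hat\pi$ on $\Pi'\subseteq\Pi$ is
$$\mathsf{Sub}_s(\hat\pi,\Pi')=\sup\ \{V(\pi)-\mathbb E\,V(\hat\pi)\}.$$
The supremum is over all environments and all $\pi\in\Pi'$ with $C_s(\pi)\le C$. No other policy needs to be covered.

**Regularized importance weighting.** For $\lambda>0$, define
$$\hat V^{s,\lambda}(\pi)=\frac1{\lambda n}\sum_{i=1}^n\phi_s\big(\lambda w_\pi(x_i,a_i)r_i\big),\qquad \phi_s(t)=\int_0^t\frac{du}{1+u^{s-1}} .$$
Here $\phi_2(t)=\ln(1+t)$ gives LS, $\phi_3=\arctan$, and $\phi_\infty(t)=\min(t,1)$ gives the global clipping of [1]. The limit $\lambda=0$ is plain importance weighting. The IX estimator is
$$\hat V^{\mathrm{IX},\lambda}(\pi)=\frac1n\sum_{i=1}^n\frac{\pi(a_i|x_i)\,r_i}{\pi_0(a_i|x_i)+\lambda/2}.$$
We write $\hat\pi^{s,\lambda}$ and $\hat\pi^{\mathrm{IX},\lambda}$ for the maximizers over the class under discussion.

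## 3 Pessimistic off-policy evaluation over a class

### 3.1 A dimension that accounts for small probabilities

The fat-shattering dimension records by how much the functions in a class can differ. We also record how small their values are, since a covered policy may give a small probability to an action of even smaller propensity.

**Definition (Cubes).** Let $0<\gamma\le h\le1$. A *$(\gamma,h)$-cube of dimension $D$* consists of an action $a$, distinct contexts $x_1,\dots,x_D$, thresholds $\tau_1,\dots,\tau_D$, and policies $\pi_\sigma\in\Pi$ indexed by $\sigma\in\{\pm1\}^D$, such that
$$\gamma\le\sigma_j\big(\pi_\sigma(a|x_j)-\tau_j\big)\le10\gamma\quad\text{and}\quad\pi_\sigma(a|x_j)\le h\qquad\text{for all }\sigma,j.$$

Let $\dim(\gamma,h)$ be the supremum of such $D$. Define
$$d_s(\eta)=\sup_{\eta\le\gamma\le h\le1}\frac{\gamma^2}{h^{1+\kappa}}\dim(\gamma,h),\qquad \epsilon_s=\min\Big\{\tfrac1{16},\ \inf\{\eta\in(0,\tfrac12]:C\,d_s(\eta)\le n\eta^2\}\Big\}.$$
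The function $d_s$ is nonincreasing. The constant policies give $d_s\ge1/4$ on $(0,1/2]$, so $\epsilon_s\ge1/(16\sqrt n)$.

### 3.2 Uniform value bounds

**Proposition 1 (Uniform pessimistic bounds).** Let $s\in[2,\infty]$, $\lambda>0$, $\eta\in(0,1/16]$, $\delta\in(0,1]$ and $\ell=\ln\frac{nK}{\eta\delta}$. In every environment, with probability at least $1-\delta$,
$$\forall\pi\in\Pi,\qquad V(\pi)\ge\hat V^{s,\lambda}(\pi)-AK\ell^7\Big(\eta+\frac{d_s(\eta)}{\lambda n\,\eta^{1-\kappa}}\Big).$$
The same statement holds for $\hat V^{\mathrm{IX},\lambda}$, with the fraction replaced by $d_\infty(\eta)/(\lambda n)$.

Appendix D gives the proof. The penalty depends on neither $\pi$ nor $\pi_0$, so pessimism amounts to maximizing the estimator. For LS, the role of $\mathcal C(\Pi)$ is played by $d_2(\eta)$. For IX it is played by $d_\infty(\eta)$, which can be smaller by a factor of order $\eta$. A comparison at one fixed policy cannot detect this difference.

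## 4 Off-policy selection and learning

### 4.1 Off-policy selection

**Proposition 2 (Minimax rate of selection).** Let $s\in[2,\infty]$.

(a) With $\lambda=(2\epsilon_s)^\kappa/C$, every $\Pi'\subseteq\Pi$ satisfies
$$\mathsf{Sub}_s(\hat\pi^{s,\lambda},\Pi')\le AK\ln^7(nK)\,\epsilon_s .$$
For $s=\infty$, the same bound holds for IX with $\lambda=2\epsilon_\infty/C$.

(b) If $C\ge4K$, there is a finite $\Pi'\subseteq\Pi$ on which every rule returning a member of $\Pi'$, or a mixture of members, satisfies
$$\mathsf{Sub}_s(\hat\pi,\Pi')\ge\epsilon_s/400 .$$
This remains true if the rule knows $\nu$ and $\pi_0$.

The proof is in Appendix E.1. For fixed $K$, it shows that $\epsilon_s$ is, up to logarithms, the best rate attainable on all subclasses of $\Pi$. We call it the *minimax selection rate*. Any simultaneous lower confidence bound on $\Pi$ yields a selection rule for each subclass, so (b) limits every pessimistic bound. Taking $s=2$ shows that LS is optimal under second-moment coverage.

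### 4.2 Off-policy learning

Stronger coverage changes the picture. We begin with an environment that defeats every choice of $\lambda$, including a choice made by an oracle after seeing the data.

**Proposition 3 (Clipping and IX beat LS).** Let $\Pi$ consist of all 1-Lipschitz $f:[0,2]\to[0,1]$. For each large $n$, there is an environment with deterministic rewards such that:

1. A policy $\pi_*\in\Pi$ is optimal among all policies, and $C_\infty(\pi_*)=4$.
2. With probability tending to one as $n\to\infty$,
$$\forall\lambda\ge0,\qquad V(\pi_*)-V(\hat\pi^{2,\lambda})\ge\frac{n^{-1/3}}{64}.$$

For this class and $C=4$, global clipping with $\lambda=1/4$ and IX with a suitable $\lambda\asymp n^{-1/2}$ both satisfy $\mathsf{Sub}_\infty\le An^{-1/2}\ln^7n$.

Appendix E.2 gives the construction. The next result shows that the failure to profit from coverage is shared by all two-action classes.

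**Proposition 4 (LS saturates).** Let $K=2$, $C\ge32$ and $n\ge A$. For every class $\Pi$ and every $s\in[2,\infty]$,
$$\frac{c\,\epsilon_2}{\ln^{3/2}n}\ \le\ \inf_{0<\lambda\le1}\mathsf{Sub}_s(\hat\pi^{2,\lambda},\Pi)\ \le\ A\,\epsilon_2\ln^7n .$$

The proof is in Appendix E.3. The lower bound concerns maximization over the whole of $\Pi$. Its comparator is a constant policy that has bounded weights and is optimal among all policies.

The loss incurred by LS is therefore the gap between $\epsilon_2$ and $\epsilon_s$, which we can bound.

**Proposition 5 (Largest possible improvement).** For every class and every $s\in[2,\infty]$,
$$\epsilon_2^{(3-\kappa)/2}\le\epsilon_s\le\epsilon_2 .$$

Appendix E.4 proves this. With bounded weights the exponent is $3/2$, so the separation in Proposition 3 is the largest possible.

## 5 Examples

**Hölder policies.** Let $K=2$, and let $\Pi$ consist of the functions $f:[0,1]^k\to[0,1]$ in the unit ball of the Hölder space of order $\beta>0$. Put $p=k/\beta$. Here the lower bound extends to all learning rules.

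**Proposition 6 (Hölder rates).** Let $n\ge C\ge8$. With constants depending only on $k$ and $\beta$,
$$\epsilon_s\asymp(C/n)^{1/\max\{2,\;p+1+\kappa\}} .$$
Moreover, every rule, even one with values outside $\Pi$, satisfies $\mathsf{Sub}_s(\hat\pi,\Pi)\gtrsim\epsilon_s/\ln n$.

The proof is in Appendix E.5. For fixed $C\ge32$, and up to logarithms, we obtain the following rates.

| Coverage of the comparator | Best rule | Best-tuned LS |
|---|---|---|
| Second moment | $n^{-1/(p+2)}$ | $n^{-1/(p+2)}$ |
| $s$-th moment | $n^{-1/\max\{2,\,p+s/(s-1)\}}$ | $n^{-1/(p+2)}$ |
| Bounded weights | $n^{-1/\max\{2,\,p+1\}}$ | $n^{-1/(p+2)}$ |

LS is polynomially suboptimal for every $s>2$ and every smoothness. The choice $p=1-\kappa$ attains the extreme case of Proposition 5.

The first row also limits all other methods. Under second-moment coverage, the $n^{-1/2}$ rate of [1] extends to no Hölder class, however smooth. When all propensities are bounded below, it does hold for $p<2$ [7].

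**Classes without a polynomial gap.** For a finite class, $1/4\le d_s\le\log_2|\Pi|$. For a deterministic class, every cube has $h=1$, so $d_s$ does not depend on $s$. Saturation is therefore invisible in the rates for finite and deterministic classes in [1, 3, 5, 6].

## 6 Conclusion

Under a second-moment condition, LS attains the minimax selection rate up to logarithms. With two actions, higher moments do not improve its rate, while other estimators can turn a rate $\epsilon$ into $\epsilon^{3/2}$. The tightest bound for one policy thus need not give the best objective for learning. It remains open to find the sharp dependence on $K$, and to characterize for every class the rules that may leave the class.

## A Limitations

The logarithmic factors are not optimized, and the two bounds of Proposition 2 also differ by a factor $K$. Its lower bound concerns the hardest subclass of $\Pi$. Only for Hölder classes do we prove a lower bound against unrestricted rules.

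Proposition 4 assumes two actions and a deterministic $\lambda\le1$. Propositions 3 and 4 concern direct maximization of LS. They make no claim about penalized versions or about the PAC-Bayesian LS-LIN strategy, and they contradict no proposition of [1]. We do not address computation.

## B Extended related work

**Pessimism over large classes.** Swaminathan and Joachims [4] use covering numbers at a single scale. The closest minimax result is that of Jin et al. [6], for deterministic classes of finite Natarajan dimension. The closest chaining result is that of Girard et al. [8], who treat online learning and note that their entropy can be infinite when probabilities approach zero. That regime produces the phenomena studied here.

**Logarithmic loss.** Small probabilities are known to change rates in sequential prediction [11]. Our $d_\infty$ is analogous to the square-root complexity of [12], and $d_2$ measures margins on a logarithmic scale.

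**Techniques.** The counting argument in Lemma 7 adapts that of Alon et al. [9]. Symmetrization with a negative offset follows [10], and the minimax lower bounds use Assouad's method. The term *saturation* comes from inverse problems, where Tikhonov regularization stops benefiting from smoothness while spectral cut-off continues to benefit [13].

## C Useful lemmas

**Lemma 7 (Covering below a height).** Let $\eta\le\gamma\le h\le1$ be powers of two, with $\eta\le1/4$. Fix an action $a$ and contexts $x_1,\dots,x_{2n}$, and let $\mathcal F=\{\pi(a|\cdot):\pi\in\Pi\}$. There is a set $\mathcal G\subseteq\mathcal F$ with
$$\ln|\mathcal G|\le A\ln^3(n/\eta)\,d_s(\eta/2)\,h^{1+\kappa}/\gamma^2$$
such that each $f\in\mathcal F$ has an $f'\in\mathcal G$ with $|f\wedge h-f'\wedge h|\le2\gamma$ at all the $x_i$.

*Proof.* Divide $[0,h]$ into cells of length $\gamma$. Above $h$, continue with cells of lengths $2\gamma,4\gamma,\dots$ until $[0,1]$ is covered. There are at most $1/\eta$ cells.

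Call two functions *separated* if at some $x_i$ their values lie in distinct, nonadjacent cells. A maximal pairwise separated set $\mathcal G$ has the required approximation property. It remains to bound its size.

A *pattern* of a family is a set $J$ of indices, together with a pair of distinct nonadjacent cells for each index, such that the family realizes all $2^{|J|}$ choices of cells. The empty pattern counts.

*Patterns are small.* Let $I<I'$ be nonadjacent cells at distance $\rho\ge\gamma$. Successive cell lengths never decrease and at most double. Hence $|I|\le\rho$, $|I'|\le2\rho$ and $\sup I'\le h+4\rho$.

Let $\Gamma\in[\gamma/2,1/2]$ be the power of two with $2\Gamma\le\rho<4\Gamma$. The points of $I\cup I'$ lie at distance between $\Gamma$ and $10\Gamma$ from the midpoint of the gap. So the indices of a pattern that share a given $\Gamma$ form a $(\Gamma,H)$-cube, where
$$H=\min(1,h+16\Gamma)\le18h\Gamma/\gamma .$$
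Their number is at most $d_s(\eta/2)H^{1+\kappa}/\Gamma^2\le324\,d_s(\eta/2)h^{1+\kappa}/\gamma^2$. Summing over $\Gamma$, every pattern has size at most
$$D=A\ln(1/\eta)\,d_s(\eta/2)\,h^{1+\kappa}/\gamma^2 .$$

*Large families have many patterns.* There are at most $n/\eta^2$ triples $(i,I,I')$. Put $Q=3n/\eta^2$. We show by induction on $j$ that a separated family of size at least $Q^j$ has at least $2^j$ patterns. The case $j=0$ is given by the empty pattern.

For $j\ge1$, form at least $Q^j/3$ disjoint pairs of functions. Some triple $(i,I,I')$ separates at least $Q^{j-1}$ of these pairs. The subfamilies with $f(x_i)\in I$ and with $f(x_i)\in I'$ therefore have at least $2^{j-1}$ patterns each, none of which uses $i$. Each pattern common to both yields an additional pattern by adjoining $(i,I,I')$. This completes the induction.

There are at most $Q^D$ patterns of size at most $D$. Hence $\ln|\mathcal G|\le(D\log_2Q+1)\ln Q$. ∎

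**Lemma 8 (Elementary estimates).**

(a) If $N\sim\mathrm{Bin}(n,q)$ with $q>1/n$, then $\mathbb P(N\ge nq)>1/4$.

(b) If $N$ is binomial with mean $\mu\ge1$, then $\mathbb E(N/\mu-3)_+\le e^{-\mu}$.

(c) If $W$ is a sum of independent centered variables bounded by 1 in absolute value, and $v=\mathbb EW^2\ge1$, then $\mathbb E|W|\ge\sqrt v/2$.

*Proof.* Part (a) is the main theorem of [14]. For (b), use $(N/\mu-3)_+\le e^{N-3\mu}$ and $\mathbb Ee^N\le e^{(e-1)\mu}$. For (c), we have $\mathbb EW^4\le3v^2+v\le4v^2$, and Hölder's inequality gives $\mathbb E|W|\ge v^{3/2}/(\mathbb EW^4)^{1/2}$. ∎

## D Proofs of OPE (Proposition 1)

It suffices to prove the bound when $\eta\le1/4$ is a power of two, with $d=d_s(\eta/2)$ in place of $d_s(\eta)$. For a general $\eta$, apply this at the power of two in $[2\eta,4\eta)$. For IX, take $s=\infty$ throughout.

Fix an action $a$, let $\mathcal F$ be as in Lemma 7, and put $\delta'=\eta\delta/(4K)$. For observation $i$, let
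$$z_i=\mathbf 1\{a_i=a\}\frac{r_i}{\pi_0(a_i|x_i)},\qquad\zeta_i=\frac2\lambda\ln(1+\lambda\eta z_i).$$
Then $\mathbb Ez_i\le1$ and $\min(\lambda\eta z_i,1)\le\lambda\zeta_i$. Let $g_i(y)$ be the estimator's summand when $a_i=a$ and $\pi(a|x_i)=y$, and let $g_i=0$ when $a_i\ne a$.

**Step 1: the bias controls the slope.** We drop the index $i$. We construct a nondecreasing function $\chi$ with $\chi(0)=0$ such that $G=g+\chi$ satisfies:

- (i) $g(y)+2\chi(y)\le yz$ for all $y$;
- (ii) $G(\eta)\le\zeta$, and $\eta G'(y)\le\zeta$ for almost every $y\ge\eta$;
- (iii) $y^{1+\kappa}G'(y)^2\le B\,(\chi(y)+\zeta)$ for almost every $y\ge\eta$.

Here $B=9/(\lambda\eta^{1-\kappa})$ for $\phi_s$, and $B=9/\lambda$ for IX.

*The estimator $\phi_s$.* Put $t=\lambda yz$ and $\chi(y)=\min(t,1)^s/(4s\lambda)$, with $\chi=0$ when $s=\infty$. Since $1/(1+u)\le1-u/2$ on $[0,1]$, we have $g'+2\chi'\le z$. This gives (i). We also have
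$$G'(y)\le z\min(1,1/t)\le2z/(1+t).$$
Integrating the last bound gives $G(\eta)\le\zeta$. The middle bound gives $\eta G'(y)\le\min(\lambda\eta z,1)/\lambda$ for $y\ge\eta$. This proves (ii).

Next, $yG'\le\min(t,1)/\lambda$. For $s=\infty$, multiplying this by $G'\le\zeta/\eta$ proves (iii). For finite $s$, we use $s\kappa=1+\kappa$ and $(4s)^\kappa\le8$ to get $(yG')^{1+\kappa}\le8\chi^\kappa/\lambda$. Hence
$$y^{1+\kappa}G'^2=(yG')^{1+\kappa}(G')^{1-\kappa}\le\frac{8\chi^\kappa\zeta^{1-\kappa}}{\lambda\eta^{1-\kappa}}\le B(\chi+\zeta).$$

*The IX estimator.* Write $g(y)=y\tilde z$, where $\tilde z=\mathbf 1\{a_i=a\}\,r/(\pi_0+\lambda/2)$. Put $\chi(y)=\lambda y\tilde z^2/4$. Since $r\le1$, we have $z-\tilde z\ge\lambda\tilde z^2/2$, which is (i).

Since $\lambda\tilde z\le2$, the constant slope $G'$ is at most $\min(z,3\tilde z/2)\le\min(z,3/\lambda)$. This gives (ii), because $\eta\le1/4$. It also gives $yG'^2\le9\chi/\lambda$, which is (iii).

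**Step 2: chaining within each height.** Add an independent copy of the log, indexed by $n+1,\dots,2n$. Define
$$Z=\sum_{i\le2n}\zeta_i,\qquad Y(f)=\sum_{i\le2n}\chi_i(f(x_i)).$$
We have $\mathbb Ee^{\lambda Z/2}\le e^{2n\lambda\eta}$. So, with probability at least $1-\delta'$,
$$Z\le4n\eta+(2/\lambda)\ln(1/\delta').\tag{1}$$

Condition on both logs. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$ and set $\sigma_{n+i}=-\sigma_i$. Let $h\in[2\eta,1]$ and $\gamma\in[\eta,h]$ range over powers of two. With $f'$ the approximation of $f$ given by Lemma 7 at $(\gamma,h)$, define
$$f^h=\max(f\wedge h,\ h/2),\qquad f^{h,\gamma}=\max\big((f'\wedge h)-2\gamma,\ h/2\big).$$
On the sample, $h/2\le f^{h,\gamma}\le f^h\le f^{h,\gamma}+4\gamma$ and $f^{h,h}=h/2$. Evaluating all functions at $x_i$, we have the telescoping identity
$$G_i(f)=G_i(f\wedge\eta)+\sum_h\big[G_i(f^h)-G_i(f^{h,\eta})\big]+\sum_h\sum_{\gamma<h}v_i^{h,\gamma},$$
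where $v_i^{h,\gamma}=G_i(f^{h,\gamma})-G_i(f^{h,2\gamma})$.

By (ii), the terms before the double sum total at most $A\ell\zeta_i$ in absolute value. The increment $v_i^{h,\gamma}$ vanishes unless $f(x_i)>h/2$. In that case its two arguments lie in $[h/2,f(x_i)]$ and differ by at most $8\gamma$. Property (iii) and the monotonicity of $\chi_i$ give
$$\|v^{h,\gamma}\|_2^2\le256\,\frac{\gamma^2}{h^{1+\kappa}}\,B\,(Y(f)+Z).$$

By Lemma 7, the vector $v^{h,\gamma}$ takes at most $\exp(A\ell^3d\,h^{1+\kappa}/\gamma^2)$ values as $f$ varies. For a fixed vector $v$, Hoeffding's inequality gives $\mathbb P(\sum_i\sigma_iv_i>2\|v\|_2\sqrt u)\le e^{-u}$. Take a union bound over these vectors and over the at most $A\ell^2$ pairs $(h,\gamma)$. The factors $h^{1+\kappa}/\gamma^2$ cancel. Thus, with probability at least $1-\delta'$, all $f\in\mathcal F$ satisfy
$$\sum_{i\le2n}\sigma_iG_i(f(x_i))-Y(f)\le A\ell Z+A\sqrt{\ell^7dB\,(Y(f)+Z)}-Y(f)\le A(\ell Z+\ell^7dB).$$
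On the event (1), the right side is at most $T=A(\ell n\eta+\ell^7dB)$, because $dB\ge1/\lambda$.

**Step 3: removing the second log.** Swap observations $i$ and $n+i$ whenever $\sigma_i=-1$. This preserves $Y$ and the law of the data. So, with probability at least $1-2\delta'$, the bound $T$ holds for all $f$ with $\sigma_1=\dots=\sigma_n=1$. With these signs, the left side equals $\sum_{i\le n}g_i-\sum_{i>n}(g_i+2\chi_i)$. By (i),
$$\forall f\in\mathcal F,\qquad\sum_{i\le n}g_i(f(x_i))-\sum_{i>n}f(x_i)z_i\le T.\tag{2}$$

Suppose that the first log admits an $f$ with
$$\sum_{i\le n}g_i(f(x_i))>n\,\mathbb E[f(x)z]+n\eta+T .$$
For this $f$, Markov's inequality gives $\sum_{i>n}f(x_i)z_i\le n\,\mathbb E[f(x)z]+n\eta$ with conditional probability at least $\eta/(1+\eta)\ge\eta/2$. In that case (2) fails. Such an $f$ therefore exists with probability at most $4\delta'/\eta=\delta/K$.

Finally, sum over the $K$ actions. The expectations $\mathbb E[\pi(a|x)z]$ add up to at most $V(\pi)$. ∎

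## E Proofs of OPS and OPL

### E.1 Minimax rate of selection (Proposition 2)

**Upper bound.** The claim is trivial if $\epsilon_s>1/32$. Otherwise put $\eta=2\epsilon_s$, so that $Cd_s(\eta)\le n\eta^2$. Apply Proposition 1 with $\delta=\eta$. For both estimators, the fraction in the penalty equals $Cd_s(\eta)/(n\eta)\le\eta$. Outside an event of probability $\eta$, every comparator $\pi\in\Pi'$ therefore satisfies
$$V(\hat\pi)\ge\hat V(\hat\pi)-AK\ell^7\eta\ge\hat V(\pi)-AK\ell^7\eta .$$

Suppose that $C_s(\pi)\le C$. We bound the bias $V(\pi)-\mathbb E\hat V(\pi)$ in each case.

- For finite $s$, the inequality $t-\phi_s(t)\le t^s$ bounds it by $(\lambda C)^{s-1}=\eta$.
- For clipping, it is zero.
- For IX, it is at most $\frac\lambda2\,\mathbb E_x\sum_aw_\pi(x,a)\le K\eta$.

Each summand has second moment at most $C_2(\pi)\le C$. Hence $\mathbb E|\hat V(\pi)-\mathbb E\hat V(\pi)|\le\sqrt{C/n}\le2\eta$. The exceptional event costs at most $\eta$. Adding these terms and using $\ell\le A\ln(nK)$ proves (a).

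**Lower bound.** Put $\eta=\epsilon_s/2$. Then $Cd_s(\eta)>n\eta^2$, so there is a $(\gamma,h)$-cube of some dimension $D$ with
$$\gamma\ge\eta,\qquad\frac{nh^{1+\kappa}}{CD}<\frac{\gamma^2}{\eta^2}.\tag{3}$$
Let $\Pi'=\{\pi_\sigma\}$, and let $\nu$ be uniform on the contexts of the cube. Give its action $a$ the propensity $q=2h^{1+\kappa}/C\le1/4$, and divide the rest equally among the other actions.

The weights on the other actions are at most $2K\le C/2$. For finite $s$, this gives
$$C_s(\pi_\sigma)^{s-1}\le h(h/q)^{s-1}+(C/2)^{s-1}=2(C/2)^{s-1}\le C^{s-1}.$$
For $s=\infty$, all weights are at most $C/2$. So every $\pi_\sigma$ is an admissible comparator.

In environment $\sigma$, action $a$ at $x_j$ has a Bernoulli reward of mean $\frac12+\sigma_j\Delta$, where $\Delta=\eta/(100\gamma)$. All other actions have reward $\frac12$. Thus
$$V_\sigma(\pi)=\frac12+\frac\Delta D\sum_j\sigma_j\,\pi(a|x_j).\tag{4}$$

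If two sign vectors differ in one coordinate, the KL divergence between the laws of their logs is at most $17\Delta^2nq/D$. By (3), this is at most $34\cdot10^{-4}$. By Pinsker's inequality, the total variation distance is below $1/20$.

Draw $\sigma$ uniformly. The rule satisfies $|\hat\pi(a|x_j)-\tau_j|\le10\gamma$, so
$$\mathbb E\big[\sigma_j(\hat\pi(a|x_j)-\tau_j)\big]\le\gamma/2 .$$
For $\pi_\sigma$, the same expression is at least $\gamma$. By (4), the average suboptimality is at least $\Delta\gamma/2=\epsilon_s/400$. ∎

### E.2 Clipping and IX beat LS (Proposition 3)

**The environment.** Put
$$D=\lceil n^{1/3}\rceil,\qquad q=\frac D{4n},\qquad\lambda_0=qD,\qquad\Delta=\frac{\lambda_0}4 .$$

| Context | Mass | $\pi_0(1\mid x)$ | Reward of action 1 | Reward of action 0 |
|---|---|---|---|---|
| $x_j=j/D$, for $1\le j\le D$ | $1/(2D)$ | $q$ | $1/2$ | $1$ |
| $x_0=2$ | $1/2$ | $1/4$ | $1$ | $1-\Delta$ |

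The policy $f_*(x)=(x-1)_+$ is optimal, and its largest weight is 4. The suboptimality of a policy $f$ is
$$\frac1{4D}\sum_{j=1}^Df(x_j)+\frac\Delta2\big(1-f(x_0)\big).\tag{5}$$

Let $N_{j,a}$ count the occurrences of $(x_j,a)$ in the log. Each of the following events has probability tending to one.

1. $N_{j,0}\le(1-q)n/D$ for all $j\ge1$. This is twice the mean, so Chernoff's bound and a union bound apply.
2. At least $D/10$ indices $j\ge1$ have $N_{j,1}\ge1$. Each does so with probability at least $1-e^{-1/8}>0.11$. The indicators are pairwise negatively correlated, so Chebyshev's inequality applies.
3. $N_{0,1}\le(1+\Delta)n/8$ and $N_{0,0}\ge3(1-\Delta)n/8$. This follows from Chebyshev's inequality, since $n\Delta^2\to\infty$.

Work on these events, which do not depend on $\lambda$. Let $\hat f$ be any maximizer of LS.

**Case $\lambda\le\lambda_0$.** Take $j\ge1$ with $N_{j,1}\ge1$. For $y\le1/D$, the derivative of $n\hat V^{2,\lambda}$ with respect to $y=f(x_j)$ is
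$$\frac{N_{j,1}}{2q+\lambda y}-\frac{N_{j,0}}{1-q+\lambda(1-y)}\ge\frac1{3q}-\frac1{4q}>0 .$$
If $\hat f(x_j)<1/D$, replace $\hat f$ by $\max\{\hat f,\ 1/D-|\cdot-x_j|\}$. The new policy is 1-Lipschitz and agrees with $\hat f$ at every other support point. It has a strictly larger objective, which is a contradiction. So $\hat f(x_j)\ge1/D$ for at least $D/10$ indices, and (5) is at least $1/(40D)$.

**Case $\lambda\ge\lambda_0$.** For $y\ge1/2$, the derivative with respect to $y=f(x_0)$ is
$$\frac{N_{0,1}}{\frac14+\lambda y}-\frac{(1-\Delta)N_{0,0}}{\frac34+\lambda(1-\Delta)(1-y)}\le\frac n2\Big[\frac{1+\Delta}{1+2\lambda}-\frac{(1-\Delta)^2}{1+2\lambda/3}\Big].$$
For large $n$ we have $\lambda_0\le1/2$, and then
$$\frac{1+2\lambda}{1+2\lambda/3}\ge1+\lambda_0=1+4\Delta>\frac{1+\Delta}{(1-\Delta)^2}.$$
So the derivative is negative. The value at $x_0$ can be changed freely, since $x_0$ is at distance at least 1 from the other support points. Hence $\hat f(x_0)\le1/2$, and (5) is at least $\lambda_0/16$.

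For large $n$, both lower bounds are at least $n^{-1/3}/64$.

**Clipping and IX.** The $2^D$ policies of a cube are $2\gamma$-separated in the supremum norm. The Lipschitz class has entropy $O(1/\gamma)$ in that norm [15], so $\dim(\gamma,h)\le A/\gamma$. It follows that $d_\infty\le A$ and $\epsilon_\infty\asymp n^{-1/2}$. Proposition 2(a) completes the proof. ∎

### E.3 LS saturates (Proposition 4)

We have $\mathsf{Sub}_\infty\le\mathsf{Sub}_s\le\mathsf{Sub}_2$, so the upper bound follows from Proposition 2(a). For the lower bound, fix $\lambda\in(0,1]$ and put $\mathsf S=\mathsf{Sub}_\infty(\hat\pi^{2,\lambda},\Pi)$. We may assume $\mathsf S<1/96$.

**Step 1: bias forces $\lambda$ to be small.** Use a single context, and put $\Delta=\min(\lambda C,1)/12$. Action 1 has propensity $1/C$ and reward 1. Action 0 has reward $1-\Delta$. The policy $f\equiv1$ is optimal and has weight $C$.

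Let $\hat q$ be the empirical frequency of action 1, and put $\rho=(1-\Delta)/(1-1/C)\le2$. A policy that plays action 1 with probability $y$ has LS value
$$H(y)=\frac{\hat q}\lambda\ln(1+\lambda Cy)+\frac{1-\hat q}\lambda\ln\big(1+\lambda\rho(1-y)\big).$$
By Lemma 8(a), applied to the count of action 0, we have $\hat q\le1/C$ with probability at least $1/4$. On this event, the inequality $\ln(1+u)\le u/\sqrt{1+u}$ and the concavity of the second term give, for $y\ge1/2$,
$$\frac{H(y)-H(0)}y\le\frac1{\sqrt{1+\lambda C/2}}-\frac{1-\Delta}{1+2\lambda}.$$
The right side is negative. Indeed, since $\lambda\le1$ and $C\ge32$,
$$\frac{(1+2\lambda)^2}{1+\lambda C/2}\le\frac{1+\lambda C/4}{1+\lambda C/2}\le1-2\Delta<(1-\Delta)^2 .$$
As $f\equiv0$ belongs to $\Pi$, LS chooses some $y<1/2$ and loses at least $\Delta/2$. So $\mathsf S\ge\Delta/8$, which yields
$$\lambda C\le96\,\mathsf S.\tag{6}$$

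**Step 2: a family of environments.** Put $\eta=\epsilon_2/2$, and take a cube satisfying (3) with $\kappa=1$. Call its dimension $D_0$. After relabeling, its action is 1. Set
$$m=\max\Big\{\ln n,\ \frac{nh^2}{CD_0}\Big\}\le\frac{\gamma^2}{\eta^2}\ln n .$$
For $1\le D\le D_0$, consecutive intervals $[nh^2/(CD),\,n/(2D)]$ overlap, and their union contains $m$. We can therefore choose $D\le D_0$ and $q\in[h^2/C,1/2]$ with $nq/D=m$.

Let $\nu$ be uniform on $D$ contexts of the cube. Action 1 has propensity $q$ and reward $\frac12$. Action 0 has reward $\frac12+\Delta$, where $\Delta\in[0,\frac12]$ is now a free parameter. The policy $f\equiv0$ is optimal and has weights at most 2. Writing $f_j=f(x_j)$, the LS maximizer $\hat f^\Delta$ therefore satisfies
$$\Delta\;\mathbb E\Big[\frac1D\sum_j\hat f^\Delta_j\Big]\le\mathsf S.\tag{7}$$

Let $\alpha_j$ and $\alpha_j'$ be the counts of $(x_j,1)$ and $(x_j,0)$, each divided by its mean. Their joint law does not depend on $\Delta$. Define
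$$F_\Delta(f)=\frac1D\sum_j\Big[\alpha_j\frac q\lambda\ln\Big(1+\frac{\lambda f_j}{2q}\Big)-\Big(\frac12+\Delta\Big)\alpha'_jf_j\Big],\qquad M(\Delta)=\mathbb E\sup_{f\in\Pi}F_\Delta(f).$$
Up to a term independent of $f$, the function $F_\Delta$ is the LS objective with the smoothing removed on action 0. The weighted rewards on that action are at most 2, so this removal changes the objective by an amount in $[0,2\lambda]$. Hence
$$\sup_fF_\Delta(f)\le F_\Delta(\hat f^\Delta)+2\lambda.\tag{8}$$

**Step 3: small suboptimality forces $M(0)$ to be small.** Both counts have mean at least $m\ge\ln n$. By Lemma 8(b), $\mathbb E(\alpha_j-3)_+$ and $\mathbb E(\alpha_j'-3)_+$ are at most $1/n$. Also,
$$F_\Delta(f)-F_{2\Delta}(f)=\frac\Delta D\sum_j\alpha_j'f_j,\qquad\alpha'_jf_j\le3f_j+(\alpha_j'-3)_+ .$$
Combining these facts with (7) and (8), we obtain, for $\Delta\le1/4$,
$$M(\Delta)\le M(2\Delta)+2\lambda+3\mathsf S+1/n .$$
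In the same way, $F_{1/2}(f)\le\frac1{2D}\sum_j\alpha_jf_j$ gives $M(1/2)\le2\lambda+3\mathsf S+1/n$. Finally, $M(0)\le M(\Delta)+\Delta$ for every $\Delta$.

Start from $\Delta=2^{-\lceil\log_2n\rceil}$ and double until $\Delta=1/2$. Using (6), we get
$$M(0)\le A\,(\mathsf S+1/n)\ln n.\tag{9}$$

**Step 4: the cube forces $M(0)$ to be large.** Take a policy of the cube with $\sigma_j=\operatorname{sign}(\alpha_j-\alpha_j')$ for $j\le D$. It satisfies $f_j\le h$ and
$$(\alpha_j-\alpha_j')f_j\ge(\alpha_j-\alpha'_j)\tau_j+\gamma|\alpha_j-\alpha_j'| .$$
Since $\ln(1+u)\ge u-u^2/2$ and $\mathbb E\alpha_j=\mathbb E\alpha_j'=1$,
$$M(0)\ge\frac\gamma2\,\mathbb E|\alpha_1-\alpha_1'|-\frac{\lambda h^2}{8q}.$$

The variable $m(\alpha_1-\alpha_1')$ is a sum of $n$ independent centered terms with values in $\{1,\,0,\,-q/(1-q)\}$. Its variance is $m/(1-q)\ge1$. Lemma 8(c) gives $\mathbb E|\alpha_1-\alpha_1'|\ge1/(2\sqrt m)$. Using $h^2/q\le C$ and (6),
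$$M(0)\ge\frac{\gamma}{4\sqrt m}-12\,\mathsf S\ge\frac\eta{4\sqrt{\ln n}}-12\,\mathsf S .$$

Compare this with (9). Since $\eta\ge1/(32\sqrt n)$, the term $(\ln n)/n$ can be absorbed once $n$ exceeds a universal constant. We conclude that $\mathsf S\ge c\,\eta/\ln^{3/2}n$. ∎

### E.4 Largest possible improvement (Proposition 5)

In the definition of $d_s(\eta)$, the height $h$ lies in $[\eta,1]$. Hence
$$d_s(\eta)\le d_2(\eta)\le\eta^{\kappa-1}d_s(\eta).$$
The first inequality gives $\epsilon_s\le\epsilon_2$.

It remains to show that $\epsilon_2\le\epsilon_s^{2/(3-\kappa)}$. This is trivial if the right side is at least $1/16$. Otherwise take $\epsilon$ slightly above $\epsilon_s$, and put $\eta=\epsilon^{2/(3-\kappa)}\in[\epsilon,1/2]$. Then
$$C\,d_2(\eta)\le\eta^{\kappa-1}C\,d_s(\epsilon)\le\eta^{\kappa-1}n\epsilon^2=n\eta^2 .$$
So $\epsilon_2\le\eta$. Let $\epsilon$ decrease to $\epsilon_s$. ∎

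### E.5 Hölder rates (Proposition 6)

Constants in this proof may depend on $k$ and $\beta$.

**The dimension.** The class has entropy $O(\gamma^{-p})$ in the supremum norm [15], so $\dim(\gamma,h)\lesssim\gamma^{-p}$.

Conversely, for small $\gamma$, take $D\asymp\gamma^{-p}$ smooth bumps with disjoint supports, height $2\gamma$, and width a large constant times $\gamma^{1/\beta}$. The sum of any subset of them belongs to $\Pi$. These sums form a $(\gamma,2\gamma)$-cube, with values $0$ or $2\gamma$ at the centers of the bumps. Together with the constant policies, this gives
$$d_s(\eta)\asymp\max\{1,\ \eta^{1-\kappa-p}\}.$$
The formula for $\epsilon_s$ follows.

**Unrestricted rules when $p+1+\kappa\le2$.** Apply the lower bound of Appendix E.1 to the $(\frac12,1)$-cube formed by the two constant policies at one context. Condition (3) holds with $\eta=\frac14\sqrt{C/n}$. At a single context, every policy is a mixture of these two, so the bound applies to all rules.

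**Unrestricted rules when $p+1+\kappa>2$.** Use the environments of Appendix E.1 with the cube of bumps. Take $\gamma=c\,(C/n)^{1/(p+1+\kappa)}$, with $c$ small enough that $nq/D\le1/2$. This time set $u=\ln(12/\gamma)$ and $\Delta=1/(5u)$, and draw the signs independently with $\mathbb P(\sigma_j=1)=1/4$.

By (4), the comparator $\pi_\sigma$ has average value $\frac12+\Delta\gamma/2$. Any rule has average value at most
$$\frac12+\Delta\,\mathbb P\big(\mathbb E[\sigma_1\mid\text{log}]>0\big).$$

The prior odds of $\sigma_1=1$ are $1/3$. Only observations of $(x_1,1)$ change these odds, and each multiplies them by at most $\frac{1+2\Delta}{1-2\Delta}\le e^{5\Delta}$. A positive posterior mean therefore requires more than $u$ such observations. Their number is binomial with mean at most $1/2$, so this has probability at most $e^{(e-1)/2-u}\le\gamma/4$.

The average suboptimality is thus at least $\Delta\gamma/4=\gamma/(20u)\gtrsim\epsilon_s/\ln n$. ∎
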